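# A Short Analysis of Heterogeneous Multi-Agent Bandits with Parsimonious Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hinted heterogeneous multi-agent bandit problem (`HMA2B`), $M$ agents learn a best matching to $K$ arms and may request extra observations, called hints, that cause no regret. The main theorem of Mirfakhar et al. (2025) states that their centralized algorithm `GP-HCLA` has regret $O(M^4K)$ for every horizon $T$ and uses $O(MK\log T/\Delta^{\mathrm{kl}})$ hints, where $\Delta^{\mathrm{kl}}$ is a Kullback–Leibler gap. We give a short proof whose only concentration tool is the Chernoff–Hoeffding bound at a fixed sample size. It also improves the regret to $O(M^2K/\Delta)$, where $\Delta$ is the minimum gap. The printed hint bound needs two corrections: the optimistic matching must differ from the pulled one, and utilities must be averaged over agents inside $\Delta^{\mathrm{kl}}$. We show that a bound with an absolute constant requires both, and that the corrected bound is tight for the algorithm.

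## 1 Introduction

| Algorithm | Analysis | Regret | Queried hints |
|---|---|---|---|
| `GP-HCLA` | Mirfakhar et al. (2025), Theorem 2 | $O(M^4K)$ | $O(MK\log T/\Delta^{\mathrm{kl}})$ |
| `GP-HCLA` | Theorem 1 below | $O(M^2K)$ | $O(MK\log T/\Delta^{\mathrm{kl}})$ |
| `G-HCLA` | Mirfakhar et al. (2025), Theorem 6 | $O(M^4K)$ | $O(M^2K\log T/\Delta^{\mathrm{kl}})$ |
| `G-HCLA` | Corollary 1 below | $O(M^2K)$ | $O(MK\log T/\Delta^{\mathrm{kl}})$ |

*Table 1: Bounds for the centralized algorithms. The regret column omits the dependence on the gap. The hint column is read with the corrections of Section 3.2.*

A heterogeneous multi-agent bandit is a repeated assignment problem with unknown weights. In each of $T$ rounds, $M$ agents choose among $K$ arms, and agents who choose the same arm earn nothing. The mean reward depends on both the agent and the arm, as it does when radios at different locations share a set of channels. Performance is measured by regret against the best matching, and this regret typically grows like $\log T$.

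Mirfakhar et al. (2025) added *hints* to this model: an agent may observe one further arm per round without pulling it. Their main algorithm, `GP-HCLA`, always pulls the empirically best matching. It requests hints when an optimistic estimate suggests that another matching could be better. Their Theorem 2 says that logarithmically many hints then keep the regret bounded.

Their proof works with five sets of rounds and further subdivisions by edge and by matching. It uses seven lemmas, three of them imported. In this paper we derive the theorem from one elementary counting lemma, which we prove in full.

### 1.1 Contributions

Our main contribution is the proof of Theorem 1 (Section 3.2 and Appendix A). For the regret, we evaluate the optimal matching by its empirical means in rounds with hints and by its indices in the other rounds. In both cases a suboptimal pulled matching looks at least as good, so a single inequality replaces the decomposition into events. Summing this inequality also saves a factor $M^2$. For the hints, one application of Jensen's inequality replaces the bookkeeping over matchings.

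The same proof covers the variant `G-HCLA` (Appendix B). Appendix C shows why the printed hint bound must be corrected. We do not treat the decentralized algorithms of the original paper.

### 1.2 Related Works

**Heterogeneous multi-agent bandits.** Bistritz and Leshem (2018) and Shi et al. (2021) study the model without hints. The closest work is Mirfakhar et al. (2025), to whom the hinted model, the algorithms and the theorem are due. We know of no other proof of that theorem.

**Bandits with hints.** Yun et al. (2018) and Degenne, Garcelon, and Perchet (2018) study extra observations for a single agent. Mirfakhar et al. (2026) obtain bounded regret in two-sided markets, using interviews in every round.

**Proof techniques.** The original analysis adapts that of Combes et al. (2015), Proutiere and Wang (2019), and Wang et al. (2020). It inherits from them a lemma proved by optional stopping, and a deviation inequality of Garivier and Cappé (2011) proved by peeling. We need neither. The three sources of error in our Lemma 1 do come from that line of work, as does the idea of counting hints by a sample-size threshold. Our proof of Lemma 1(c) follows Lattimore and Szepesvári (2020, Chapter 10). Subtracting a share of the gap from every error term is the reverse amortization of Wang and Chen (2017).

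## 2 Hinted Heterogeneous Multi-Agent Multi-Armed Bandits

**Basic model.** There are $M$ agents and $K>M$ arms. Each *edge* $e=(m,k)\in[M]\times[K]$ has Bernoulli rewards with unknown mean $\mu_e\in[0,1]$, drawn afresh in every round. A *matching* is a set of $M$ edges assigning distinct arms to the $M$ agents. For edge weights $w$, put $U(G;w)=\sum_{e\in G}w_e$. The matching $G^*$ maximizing $U(G;\mu)$ is assumed unique, and $U^*=U(G^*;\mu)$.

**Reward feedback.** In round $t$, a central decision maker pulls a matching $G(t)$ and observes the reward of each of its edges. No collisions occur.

**Hint mechanism.** The decision maker may also query a matching and observe its edges, at a cost of $M$ hints. We then call $t$ a *hint round*, and otherwise a *quiet round*. The expected number of hints in $T$ rounds is $L(T)$.

**Regret.** The regret and the minimum gap are

$$
R(T)=\mathbb E\sum_{t=1}^T\big(U^*-U(G(t);\mu)\big),\qquad \Delta=U^*-\max_{G\ne G^*}U(G;\mu).
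$$

Allowing assignments with collisions in the maximum would not change $\Delta$, since colliding agents can be reassigned without loss in at least two ways. Moving one agent of $G^*$ to an unused arm shows that $\Delta\le\mu_e$ for every $e\in G^*$. Hence $\Delta\le U^*/M\le1$.

## 3 Guarantees for Centralized Hinted Heterogeneous Multi-Armed Bandits

We first collect the statistics and the standard facts that we use. We then state the algorithm and the theorem.

### 3.1 Preliminaries

Let $N_e(t)$ be the number of observations of $e$ before round $t$, from pulls or hints. A reward seen both ways counts once. Let $\hat\mu_e(t)$ be the mean of these observations, or $0$ if there are none. For $t\ge3$, the `kl-UCB` index (Cappé et al. 2013) is

$$
d_e(t)=\max\{q\in[0,1]:N_e(t)\,\mathrm{kl}(\hat\mu_e(t),q)\le f(t)\},\qquad f(t)=\log t+4\log\log t,
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Thus $d_e(t)\ge\hat\mu_e(t)$, and an unobserved edge has index $1$. Since $f(t)$ is positive only for $t\ge3$, we allow arbitrary choices in the first two rounds.

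The *covering matchings* $R_i=\{(m,k):k\equiv m+i-1 \pmod K\}$, for $i\in[K]$, partition the edges.

The function $\mathrm{kl}$ is jointly convex, and differentiating in $q$ gives

$$
\mathrm{kl}(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du\qquad(p\le q).\tag{1}
$$

So $\mathrm{kl}(p,q)$ grows when the interval $[p,q]$ is enlarged. As $u(1-u)\le1/4$, we also have

$$
\mathrm{kl}(p,q+x)\ge\mathrm{kl}(p,q)+2x^2\qquad(p\le q\le q+x\le1).\tag{2}
$$

Whether $e$ is observed in a round is decided before that round's rewards are drawn. Its successive observations, continued by fresh samples if they end, are therefore i.i.d. Let $\bar X_{e,n}$ be the mean of the first $n$. The Chernoff–Hoeffding bound (Hoeffding 1963, Theorem 1) states that, for $n\ge1$, $0\le p\le\mu_e$ and $x>0$,

$$
\Pr(\bar X_{e,n}\le p)\le\exp(-n\,\mathrm{kl}(p,\mu_e)),\qquad
\Pr(|\bar X_{e,n}-\mu_e|>x)\le2\exp(-2nx^2).\tag{3}
$$

### 3.2 The `GP-HCLA` Algorithm

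> **Algorithm 1: `GP-HCLA`, round $t$** (ties are broken by any fixed rule)
>
> 1. Let $G(t)$ maximize $U(G;\hat\mu(t))$.
> 2. Let $G'(t)$ maximize $U(G;d(t))$ over $G\ne G(t)$.
> 3. If $U(G'(t);d(t))>U(G(t);\hat\mu(t))$, toss a fair coin.
>    - On heads, query the covering matching that contains a least-observed edge of $G'(t)$.
>    - On tails, query a uniformly random covering matching.
> 4. Pull $G(t)$ and update the statistics.

Line 2 takes $M$ runs of the Hungarian algorithm, each forbidding one edge of $G(t)$ (cf. Murty 1968). For $0<\delta<\Delta/2$, define

$$
\alpha=U^*-\Delta+\delta,\qquad\beta=U^*-\delta,\qquad\Delta^{\mathrm{kl}}=\mathrm{kl}(\alpha/M,\beta/M).\tag{4}
$$

Note that $0<\alpha<\beta<M$. The following theorem is proved in Appendix A.

**Theorem 1.** *For every $0<\delta<\Delta/2$ and $T\ge3$, `GP-HCLA` satisfies*

1. *the time-independent regret bound $R(T)\le 57M^2K/\Delta$;*
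2. *the hint bound*

$$
L(T)\le\frac{2MKf(T)}{\Delta^{\mathrm{kl}}}+\frac{5M^4K^2}{\delta^2}.
$$

*Part 1 also holds if line 2 maximizes over all matchings.*

Part 1 implies the original $O(M^4K)$ bound, whose hidden constant is of order $\delta^{-2}$, and it requires no correction to the algorithm. It also avoids a term of order $M^2K^2$ that arises in the original proof.

Part 2 gives $L(T)\le(2+o(1))MK\log T/\Delta^{\mathrm{kl}}$. As in the original, the asymptotic statement absorbs an additive term independent of $T$, which we have not optimized. Part 2 departs from the printed text in two places.

**The optimistic matching.** Mirfakhar et al. describe $G'(t)$ as "another matching", but their pseudocode omits the constraint $G\ne G(t)$. Without it, the number of hints is linear in $T$ (Proposition 1).

**The scale of the gap.** The printed gap is $\mathrm{kl}(\alpha,\beta)$, which is undefined when $\beta>1$. Definition (4) uses utility per agent. When $\beta<1$, Theorem 1 also gives the bound with the printed gap, with a constant depending only on $U^*$, $\Delta$ and $\delta$. With an absolute constant, that version is false. Both facts are proved in Appendix C.2.

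## 4 Conclusion

The guarantees of `GP-HCLA` follow from a count of estimation errors, one comparison between the pulled and optimal matchings, and the convexity of $\mathrm{kl}$. The resulting regret has the order $M^2K$ that Mirfakhar et al. put forward as a lower bound. We have not proved a regret lower bound here. It would also be useful to know whether the same comparison sharpens their decentralized results.

## Appendix A: Analysis of `GP-HCLA`

We count only rounds $3\le t\le T$. The first two rounds add at most $2M$ to the regret and at most $2M$ hints. Write $\varepsilon_e(t)=|\hat\mu_e(t)-\mu_e|$. The following lemma holds with or without the constraint in line 2.

**Lemma 1.** *For every edge $e$ and $0<x\le1$:*

- **(a)** $\mathbb E\,\#\{t: e\in G(t),\ \varepsilon_e(t)>x\}\le 2/x^2$;
- **(b)** $\mathbb E\,\#\{\text{hint rounds }t: \varepsilon_e(t)>x\}\le 4K/x^2$;
- **(c)** $\mathbb E\,\#\{t: \mu_e-d_e(t)>x\}\le 1/x^2$.

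### A.1 Proof of Theorem 1

**Regret.** Let $v(t)=\hat\mu(t)$ in hint rounds and $v(t)=d(t)$ in quiet rounds. Suppose that $G(t)\ne G^*$. Then

$$
U(G^*;v(t))\le U(G(t);\hat\mu(t)).
$$

In a hint round, this is line 1. In a quiet round, it holds because $G^*$ is a candidate in line 2 and the test in line 3 fails. So the loss $r(t)=U^*-U(G(t);\mu)$ satisfies

$$
r(t)\le\sum_{e\in G(t)}\big(\hat\mu_e(t)-\mu_e\big)+\sum_{e\in G^*}\big(\mu_e-v_e(t)\big).\tag{5}
$$

Let $Z_t(x)$ be the number of these $2M$ terms that exceed $x$, and put $\eta=\Delta/(4M)$. Every number $a\le1$ satisfies $a\le\eta+\int_\eta^1\mathbf 1\{a>x\}\,dx$. Apply this to each term of (5). Since $2M\eta=\Delta/2\le r(t)/2$, we obtain

$$
r(t)\le2\int_\eta^1Z_t(x)\,dx,
$$

which is also true when $G(t)=G^*$.

Now apply Lemma 1(a) to all $MK$ edges, and Lemma 1(b) and (c) to the $M$ edges of $G^*$. This gives $\mathbb E\sum_tZ_t(x)\le(2MK+4MK+M)/x^2\le7MK/x^2$. Therefore

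$$
R(T)\le2M+\frac{14MK}{\eta}\le\frac{57M^2K}{\Delta}.
$$

**Hints.** Call round $t$ *accurate* if $\varepsilon_e(t)\le\delta/M$ for every edge $e$. By Lemma 1(b), the expected number of inaccurate hint rounds is at most $4M^3K^2/\delta^2$.

In an accurate hint round, every empirical utility is within $\delta<\Delta/2$ of the true one. Hence $G(t)=G^*$ and $G'(t)\ne G^*$, so

$$
U(G'(t);\hat\mu(t))\le\alpha<\beta\le U(G(t);\hat\mu(t))<U(G'(t);d(t)).
$$

Divide by $M$. Monotonicity and joint convexity of $\mathrm{kl}$ give

$$
\Delta^{\mathrm{kl}}\le\frac1M\sum_{e\in G'(t)}\mathrm{kl}\big(\hat\mu_e(t),d_e(t)\big).
$$

Some summand is thus at least $\Delta^{\mathrm{kl}}$, and the definition of the index yields

$$
\min_{e\in G'(t)}N_e(t)\le n_0:=f(T)/\Delta^{\mathrm{kl}}.\tag{6}
$$

On heads, the algorithm therefore queries a covering matching that has been queried at most $n_0$ times before. The whole run contains at most $K(n_0+1)$ such queries. Being an accurate hint round is determined before the coin is tossed, so the expected number of these rounds is at most $2K(n_0+1)$. As $\delta<1/2$,

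$$
L(T)\le M\left(2+2K(n_0+1)+\frac{4M^3K^2}{\delta^2}\right)\le\frac{2MKf(T)}{\Delta^{\mathrm{kl}}}+\frac{5M^4K^2}{\delta^2}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

We use $\sum_{n\ge1}\exp(-2nx^2)\le1/(2x^2)$.

**(a) and (b).** The rounds in which $e$ is observed have distinct values of $N_e(t)$. By (3), counting $1$ for the value $N_e(t)=0$,

$$
\sum_t\Pr\big(e\text{ is observed in round }t,\ \varepsilon_e(t)>x\big)\le1+\sum_{n\ge1}2\exp(-2nx^2)\le\frac2{x^2}.
$$

Pulled edges are observed, which proves (a). The event that $t$ is a hint round with $\varepsilon_e(t)>x$ is determined by the past. Given this event, $e$ is observed with probability at least $1/(2K)$, through the uniform query. So its probability is at most $2K$ times the $t$-th summand above, which proves (b).

**(c).** Put $q=\mu_e-x$, and assume $q>0$, as otherwise there is nothing to count. If $d_e(t)<q$, then $n=N_e(t)$ is positive, $\bar X_{e,n}<q$, and $n\,\mathrm{kl}(\bar X_{e,n},q)>f(t)$.

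Fix $t$ and $n$. Let $p$ be the largest multiple of $1/n$ in $[0,q)$ with $n\,\mathrm{kl}(p,q)>f(t)$. If there is none, this pair $(t,n)$ contributes nothing. Otherwise, (3) and (2) give

$$
\Pr\big(d_e(t)<q,\ N_e(t)=n\big)\le\Pr(\bar X_{e,n}\le p)\le\exp\big(-f(t)-2nx^2\big).
$$

Summing over $n$ and $t$ proves (c), because

$$
\sum_{t\ge3}\exp(-f(t))=\sum_{t\ge3}\frac1{t\log^4t}\le\frac13+\int_3^\infty\frac{dt}{t\log^4t}<1.\qquad\blacksquare
$$

The proof of Theorem 1 is now complete. It does not depend on the remaining appendices.

## Appendix B: The `G-HCLA` Algorithm

`G-HCLA` differs from Algorithm 1 only in querying $G'(t)$ itself on heads. The original hint bound for this variant is $M$ times the one for `GP-HCLA`. With the gap (4), both algorithms obey the same bound.

**Corollary 1.** *For $0<\delta<\Delta/2$, `G-HCLA` satisfies $R(T)\le57M^2K/\Delta$ and $L(T)\le(2+o(1))MK\log T/\Delta^{\mathrm{kl}}$.*

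*Proof.* Appendix A uses the query made on heads only after (6). It remains to count the accurate hint rounds.

Draw in advance the random choices for the first, second, and all later hint rounds. Put $n=\lfloor n_0\rfloor+1$, and let $A_i$ be the number of hint rounds needed for $R_i$ to be queried $n$ times on tails. After $\max_iA_i$ hint rounds, every edge has more than $n_0$ observations, so (6) rules out further accurate hint rounds.

Each $A_i$ is a sum of $n$ independent geometric variables of mean $2K$, so its variance is at most $4K^2n$. Hence

$$
\mathbb E\max_iA_i\le2Kn+\Big(\sum_i\operatorname{Var}A_i\Big)^{1/2}\le2Kn+2K\sqrt{Kn}=(2+o(1))\frac{K\log T}{\Delta^{\mathrm{kl}}}.\qquad\blacksquare
$$

## Appendix C: Optimality of the Results

### C.1 Necessity of Excluding the Pulled Matching

**Proposition 1.** *If line 2 maximizes over all matchings and every $\mu_e<1$, then $L(T)=MT-O(1)$ as $T\to\infty$.*

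*Proof.* In a quiet round, we now have $U(G(t);d(t))\le U(G(t);\hat\mu(t))$. But $d_e(t)>\hat\mu_e(t)$ unless $\hat\mu_e(t)=1$. So every pulled edge has empirical mean $1$. Lemma 1(a), with $x=(1-\max_e\mu_e)/2$, bounds the expected number of such rounds by $2MK/x^2$. $\blacksquare$

### C.2 A Lower Bound on the Number of Hints

Suppose that $\beta<1$, so that the printed gap $\mathrm{kl}(\alpha,\beta)$ is finite. Substituting $u=w/M$ in (1) and using $M\le U^*/\Delta$ gives

$$
\Delta^{\mathrm{kl}}\ge\frac1M\int_\alpha^\beta\frac{w-\alpha}{w}\,dw\ge\frac{1-\beta}{M}\,\mathrm{kl}(\alpha,\beta)\ge\frac{(1-\beta)\Delta}{U^*}\,\mathrm{kl}(\alpha,\beta).
$$

Theorem 1 therefore implies $L(T)=O(MK\log T/\mathrm{kl}(\alpha,\beta))$ as $T\to\infty$, with a constant depending only on $U^*$, $\Delta$ and $\delta$. The next result shows that this constant cannot be absolute. It also shows that, in the worst case, the leading term of Theorem 1 is tight for Algorithm 1 up to an absolute factor.

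**Proposition 2.** *For every $M\ge2$ there is an instance with $K=2M$ and $U^*=1/2$ on which Algorithm 1 satisfies, for $\delta=\Delta/4$,*

$$
\liminf_{T\to\infty}\frac{L(T)}{\log T}\ge\frac{M^5}{100},\qquad\text{while}\qquad\frac{MK}{\mathrm{kl}(\alpha,\beta)}\le16M^4\quad\text{and}\quad\frac{MK}{\Delta^{\mathrm{kl}}}\le32M^5.
$$

*Proof.* Read arm labels modulo $2M$. Give mean $a=1/(2M)$ to the edges of $G^*=\{(m,2m):m\in[M]\}$. Give mean $b=a(1-1/M)$ to the edges of $G^\circ=\{(m,2m+2):m\in[M]\}$, and mean $0$ to all other edges.

The union of these two matchings is a single cycle, so every other matching uses an edge of mean $0$. Also $U(G^\circ;\mu)=(M-1)a$. Hence $U^*=1/2$, $\Delta=a$ and $\beta-\alpha=1/(4M)$. The two upper bounds follow from $\mathrm{kl}(p,q)\ge2(q-p)^2$ and $\mathrm{kl}(p,q)\ge(q-p)^2/(2q)$, respectively. Both are consequences of (1) for $p<q$.

For the lower bound, run the algorithm forever, and let $H(t)$ count the hint rounds up to $t$. The statements below hold almost surely, with $O(1)$ terms that may depend on the run.

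The total expected regret is finite, so $G(t)=G^*$ for all large $t$. By the strong law of large numbers, $U(G(t);\hat\mu(t))\to1/2$. The edges of $G^\circ$ are pulled finitely often and lie in distinct covering matchings, so

$$
H(t)\ge\sum_{e\in G^\circ}N_e(t)-O(1).\tag{7}
$$

If there are finitely many quiet rounds, then $H(T)=T-O(1)$. Otherwise, $U(G^\circ;d(t))\le1/2+o(1)$ along the quiet rounds. An edge observed finitely often has index tending to $1$. So every $e\in G^\circ$ is observed infinitely often, and $\hat\mu_e(t)\to b\ge1/(4M)$.

Since $Mb=1/2-1/(2M)$, every sufficiently late quiet round satisfies

$$
\sum_{e\in G^\circ}\big(d_e(t)-\hat\mu_e(t)\big)\le\frac1M,\qquad\frac1{5M}\le d_e(t)\le\frac35\quad(e\in G^\circ).
$$

The summands are nonnegative, so at least $M/2$ of them are at most $2/M^2$. For each such edge, the constraint defining $d_e(t)$ holds with equality, because $d_e(t)<1$. The inequality $\log y\le y-1$ then gives

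$$
\frac{f(t)}{N_e(t)}=\mathrm{kl}\big(\hat\mu_e(t),d_e(t)\big)\le\frac{(d_e(t)-\hat\mu_e(t))^2}{d_e(t)(1-d_e(t))}\le\frac{50}{M^3}.
$$

By (7), $H(t)\ge M^4\log t/100-O(1)$ along the quiet rounds.

For any $T$, either $[T/2,T]$ contains a quiet round or $H(T)\ge T/2$. In all cases, $\liminf_T H(T)/\log T\ge M^4/100$. Since $L(T)=M\,\mathbb EH(T)$, Fatou's lemma completes the proof. $\blacksquare$
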